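# A Sharp Criterion for Confinement, Uniform over Switching Environments, in Multi-Species Harvesting and Renewing

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks when optimal harvesting reduces every initial stock of interacting stochastic populations at once to a fixed box. The model is a regime-switching system under mixed regular-singular control. It has constant harvesting and renewing prices, bounded multiplicative noise, and no positive population floor. Its interactions are dominated by a Lotka–Volterra matrix whose price-weighted symmetric part $S$ is strictly copositive. A condition on $S$ is shown to be necessary and sufficient for one box to serve all switching environments whose growth rates have a given upper bound exceeding the discount rate. The condition always holds for at most three species and for tree-like interaction graphs. It can fail for four species, even when $S$ is positive definite. In a five-species example, the box must grow exponentially with the number of regimes, although the growth rates vary arbitrarily little. Whenever the condition fails, a single environment with countably many regimes admits no box.

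**Key words.** Harvesting problem, interacting populations, singular control, Markovian switching, viscosity solution

## 1 Introduction

This work concerns harvesting and renewing of several interacting species in a random environment. For one species, the basic structural fact is that any stock above some level should be harvested immediately. See [1] for diffusions, [11] for regime switching, and [5] for recent work on harvesting quotas. Interacting populations are studied in [7, 8, 9, 10]. Much of what is known about their optimal strategies comes from computations in a box $[0,U]^d$, so it matters whether restriction to a box changes the problem.

Hening, Tran, Phan, and Yin [8, Remark 2.13] conjectured that generically it does not, when $U$ is large. Hening and Tran [7, Proposition 2.3] state such a result for bounded seeding rates and no switching. With drift $b$, prices $q$, and discount rate $\delta$, their hypothesis is
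$$\sum_i q_i\big(b_i(x)-\delta(x_i-U)\big)<0\quad\text{for } \|x\|>U. \tag{1.1}$$
Tran, Le, and Yin [12, Theorem 3.4] treat one species with regime switching and mixed regular-singular control. In their last section they suggest that several species should also be kept in a bounded set, and they leave open how the interactions enter.

The difficulty is an option value in the sense of Arrow and Fisher [2]. A manager who is about to learn which of two stocks will be needed may briefly keep both. While both are kept, it may pay to keep a larger stock of a third species that profits from them. That stock can in turn be one of several alternatives at an earlier time. We determine exactly when this escalation can go on without bound.

Throughout, prices are constant, renewing has a finite price, the noise is multiplicative with bounded intensity, and the floor of [12] is zero. The interactions are dominated by a matrix $A$ whose price-weighted symmetric part $S$ is strictly copositive; see assumption (A). Our contributions are as follows.

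(i) We introduce *confining* matrices. One box serves all finite switching environments allowed by (A) if and only if $S$ is confining (Theorem 5.3). The box involves no loss of value. It does not depend on the number of regimes, the switching rates, or a lower bound on the growth rates.

(ii) Strict copositivity implies that $S$ is confining for $d\le3$, for tree-like interaction graphs, and for purely competitive or purely cooperative systems (Theorem 4.5). Self-limited food webs with saturating responses are covered in every dimension. For these models, the equality of values conjectured in [8] follows.

(iii) Three species is the exact limit. For $d=4$, an open set of positive definite matrices is not confining (Example 6.2). Thus (1.1), even when it holds with one $U$ in every regime, does not give a common box.

(iv) In a five-species system with arbitrarily small fluctuations of the growth rates, the box must grow exponentially with the number of regimes (Example 6.3). For every non-confining $S$, a single recurrent environment with countably many regimes admits no box (Theorem 5.4).

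Section 2 gives the formulation, and Section 3 collects properties of the value function. Sections 4 and 5 prove sufficiency and necessity. Section 6 contains examples, and Section 7 describes what remains open.

## 2 Formulation

Let $w$ be a standard Brownian motion of any finite dimension. Let $\Lambda$ be an independent Markov chain with state space $\mathcal M$ and generator $\Gamma$. The set $\mathcal M$ is finite unless stated otherwise. The sizes of $d$ species obey
$$dX_i=X_if_i(X,\Lambda,C)\,dt+X_i\,\sigma_i(\Lambda)\cdot dw-dY_i+dZ_i,\qquad X(0-)=x\in\mathbb R_+^d. \tag{2.1}$$
The regular control $C$ takes values in a compact metric space $\mathcal U$. The processes $Y$ and $Z$ are the cumulative amounts harvested and renewed. The noise may be degenerate.

**Notation.** We write $|x|=\max_i|x_i|$, and $\|x\|$ for the Euclidean norm. The unit vectors are $e_i$, and $\mathbf 1=(1,\dots,1)$. Inequalities between vectors and the truncation $x\wedge U$ are componentwise. The *join* of finitely many vectors is their componentwise maximum. The map $T^i_s$ multiplies the $i$th coordinate by $e^{-s}$. Integrals against $dY$ and $dZ$ include jumps at the endpoints.

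**Control strategy.** A strategy $\Psi=(C,Y,Z)$ is admissible if the following hold.

- It is progressively measurable for the augmented filtration of $(w,\Lambda)$.
- $Y$ and $Z$ are nondecreasing and right-continuous, with $Y(0-)=Z(0-)=0$.
- Equation (2.1) has a global solution $X\ge0$, and $\mathbb E\int_0^\infty e^{-\delta t}\,\mathbf 1\cdot dZ<\infty$.

Given a discount rate $\delta>0$, prices $0<q_i<r_i$, and a price-cost function $p$, set
$$J(x,\alpha,\Psi)=\mathbb E_{x,\alpha}\int_0^\infty e^{-\delta t}\big(p(X,\Lambda,C)\,dt+q\cdot dY-r\cdot dZ\big),\qquad V=\sup_\Psi J .$$

Fix a matrix $A=(a_{ij})$ and a constant $K>\delta$, and put
$$S_{ij}=\tfrac12(q_ia_{ij}+q_ja_{ji}),\qquad \kappa=r-q.$$
We call $d,\delta,q,r,A,K$ the *data*. A *model* is a choice of $\mathcal M,\Gamma,\mathcal U,f,p,\sigma$. The following assumption is in force throughout.

**(A)** (a) $S$ is strictly copositive: $x^\top Sx>0$ for all nonzero $x\ge0$.

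(b) The functions $f$, $p$, and their first derivatives in $x$ are continuous. For all $i,j,x,\alpha,c$,
$$f_i\le K-(Ax)_i,\qquad x_i\partial_if_j\le-a_{ji}x_i+K\frac{1+|x|}{1+x_i},$$
$$|p|+|x_i\partial_ip|\le K(1+|x|),\qquad \|\sigma_i(\alpha)\|\le K.$$

**Remark 2.1.** Condition (b) holds for the Lotka–Volterra models
$$f(x,\alpha)=\rho(\alpha)-Ax,\qquad \rho_i(\alpha)\le K,\qquad p=0, \tag{2.2}$$
with $\|\sigma_i\|\le K$. It still holds if $A$ is replaced by matrices $A(\alpha)$ with larger entries. The growth rates may be arbitrarily negative, as in a catastrophe.

**Definition 2.2.** A model is *$U$-confined* if
$$V(x,\alpha)=V(x\wedge U,\alpha)+q\cdot(x-x\wedge U)\quad\text{for all }(x,\alpha)\in\mathbb R_+^d\times\mathcal M.$$

For $d=1$, this is the conclusion of [12, Theorem 3.4].

**Definition 2.3.** A set $F\subset\mathbb R^d_+$ is *self-supporting* if, for every $x\in F$ and every $i$ with $x_i>0$, there is $y\in F$ such that
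$$y\le x,\qquad y_i=x_i,\qquad (Sy)_i\le0. \tag{2.3}$$
We call $y$ a *witness* for $(x,i)$. The matrix $S$ is *confining* if no self-supporting set contains a nonzero point.

**Remark 2.4.** A witness is reached by harvesting only the other species. At the witness, one more individual of species $i$ does not increase the loss $y^\top Sy$.

The confining property has a finite certificate. Let $F_0=\mathbb R^d_+$, and let $F_{k+1}$ consist of those $x\in F_k$ for which (2.3) has a solution $y\in F_k$ for every $i$. These sets are polyhedral cones. By compactness, their intersection is the largest self-supporting set, and $S$ is confining exactly when some $F_k$ equals $\{0\}$.

## 3 Properties of the Value Function

We subtract the liquidation value and work with
$$W(x,\alpha)=V(x,\alpha)-q\cdot x,\qquad h=p+\sum_jq_jx_j(f_j-\delta).$$
Let $m_i=K-(Ax)_i-f_i\ge0$. In this section, $K'$ denotes constants depending only on the data. Assumption (A) gives $k_0>0$, depending only on the data, such that
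$$\max\{h,\,h-p\}\le K'-k_0|x|^2. \tag{3.1}$$
Differentiating $h$ and using $2(Sx)_i=q_i(Ax)_i+\sum_jq_ja_{ji}x_j$, we also obtain
$$x_i\partial_ih\le-2x_i(Sx)_i-q_ix_im_i+K'\frac{(1+|x|)^2}{1+x_i}. \tag{3.2}$$

The last estimate of the next lemma says that the marginal value of an abundant species is close to its price, in every model.

**Lemma 3.1.** *We have $W=\sup_\Psi I(\Psi)$, where $I(\Psi)=\mathbb E\int_0^\infty e^{-\delta t}(h\,dt-\kappa\cdot dZ)$. There is $M$, depending only on the data, such that $|W|\le M$ and*
$$0\le W(y,\alpha)-W(x,\alpha)\le\kappa\cdot(y-x)\quad\text{for }x\le y, \tag{3.3}$$
$$W(x,\alpha)-W(T^i_sx,\alpha)\le Ms\quad\text{for }s\ge0. \tag{3.4}$$

*Proof.* Apply Itô's formula to $e^{-\delta t}q\cdot X(t)$ and localize. By (3.1) and admissibility, both $\mathbb E\int_0^\infty e^{-\delta t}(|X|^2+|h|)\,dt$ and $\mathbb E\int_0^\infty e^{-\delta t}q\cdot dY$ are finite. Hence the stochastic integral is a martingale, and $\liminf_{t\to\infty}\mathbb Ee^{-\delta t}|X(t)|=0$. It follows that $J=q\cdot x+I$.

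Inequality (3.1) bounds $W$ above, and harvesting everything gives $W\ge-K/\delta$. An initial harvest or renewal gives (3.3).

For (3.4), take a strategy with $I\ge W(x,\alpha)-1$. By (3.1), $\mathbb E\int_0^\infty e^{-\delta t}|X|^2dt\le K'$. The process $\tilde X=T^i_sX$ is a controlled process starting at $T^i_sx$. To produce it, use the controls $C$, $T^i_sY$, $T^i_sZ$, and adjust species $j$ at the additional signed rate
$$\tilde X_j\big(f_j(X,\Lambda,C)-f_j(\tilde X,\Lambda,C)\big).$$
The negative part of this rate is harvesting, which costs nothing in $I$. The positive part is at most $K's(1+|X|^2)$ by (A). By (3.2), $h(X,\Lambda,C)-h(\tilde X,\Lambda,C)$ has an upper bound of the same form. Thus $I$ decreases by at most $K's$. $\square$

We use the standard dynamic programming principle [6]. For stopping times $\tau\le\infty$, which may depend on the strategy,
$$W(x,\alpha)=\sup_\Psi\mathbb E\Big[\int_0^\tau e^{-\delta t}(h\,dt-\kappa\cdot dZ)+e^{-\delta\tau}W(X(\tau),\Lambda(\tau))\Big]. \tag{3.5}$$
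No measurable selection is needed here. The controller can round $X(\tau)$ down to a countable grid, and by (3.3) this changes $W$ arbitrarily little.

Put $\gamma=\delta-\Gamma_{\alpha\alpha}$ and $h_\alpha=h+\sum_{\beta\ne\alpha}\Gamma_{\alpha\beta}W(\cdot,\beta)$. Integrating out the first jump of $\Lambda$ gives
$$W(x,\alpha)=\sup\mathbb E\Big[\int_0^\tau e^{-\gamma t}(h_\alpha\,dt-\kappa\cdot dZ)+e^{-\gamma\tau}W(X(\tau),\alpha)\Big], \tag{3.6}$$
where $X$ now evolves in the fixed regime $\alpha$.

Next we need the viscosity property, including on the faces of the orthant; compare [8, Theorem 2.8]. Local extrema are always relative to $\mathbb R_+^d$. Define
$$\mathcal G(x,\alpha,P,N)=\max_{c\in\mathcal U}\Big[h+\sum_jx_jf_jP_j\Big]+\frac12\sum_{j,k}x_jx_k\,\sigma_j\cdot\sigma_k\,N_{jk}+\sum_\beta\Gamma_{\alpha\beta}W(x,\beta)-\delta W(x,\alpha).$$

**Lemma 3.2.** *Let $\varphi\in C^2$.*

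*(a) If $W(\cdot,\alpha)-\varphi$ has a local minimum at $x$, then $\mathcal G(x,\alpha,D\varphi,D^2\varphi)\le0$.*

*(b) If it has a local maximum at $x$ and $0<\partial_j\varphi(x)<\kappa_j$ for all $j$, then $\mathcal G(x,\alpha,D\varphi,D^2\varphi)\ge0$.*

*Proof.* Assume $\varphi(x)=W(x,\alpha)$. For (a), use (3.6) over a short time with constant $C$ and $Y=Z=0$, and apply Itô's formula.

Suppose (b) fails, and add $\|\cdot-x\|^4$ to $\varphi$. There are $\varepsilon>0$ and a closed ball of radius $a$ about $x$ on which the following hold: $0<\partial_j\varphi<\kappa_j$ for all $j$; $W\le\varphi-\|\cdot-x\|^4$; and $\mathcal L^c\varphi+h_\alpha-\gamma\varphi\le-\varepsilon$ for all $c$. Here $\mathcal L^c$ is the diffusion generator in regime $\alpha$.

For any strategy, let $\tau$ be the exit time from the ball. Let $\hat x$ be a point where the segment from $X(\tau-)$ to $X(\tau)$ meets the sphere. By (3.3),
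$$W(X(\tau),\alpha)-\kappa\cdot\Delta Z(\tau)\le W(\hat x,\alpha)-\kappa\cdot(\hat x-X(\tau-))^+\le\varphi(X(\tau-))-a^4 .$$
Itô's formula now bounds the expectation in (3.6) by $\varphi(x)-\min\{\varepsilon/\gamma,a^4\}$, a contradiction. $\square$

By continuity of $\mathcal G$, both assertions extend to the closed semijets of [3].

Finally, we relate Definition 2.2 to the conjecture of [8]. Let $V^U$ be the value when only strategies with $X(t)\in[0,U]^d$ for all $t\ge0$ are allowed.

**Theorem 3.3.** *Let $U>0$. If $V=V^U$ on $\mathbb R^d_+\times\mathcal M$, the model is $U$-confined. If the model is $U$-confined, then $V=V^{2U}$.*

*Proof.* Moving to a point of $[0,U]^d$ requires the same renewal from $x$ as from $x\wedge U$. This proves the first assertion.

For the second, fix $\varepsilon>0$ and set $\tau_0=0$. At time $\tau_n$, harvest down to $X\wedge U$, which leaves $W$ unchanged. Then follow an $\varepsilon2^{-n}$-optimal strategy until the first time $\tau_{n+1}$ at which it reaches $|X|\ge2U$. The next harvest occurs at that same instant, so the path stays in $[0,2U]^d$. By (3.5),
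$$\mathbb E\Big[\int_0^{\tau_n}e^{-\delta t}(h\,dt-\kappa\cdot dZ)+e^{-\delta\tau_n}W(X(\tau_n),\Lambda(\tau_n))\Big]\ge W(x,\alpha)-2\varepsilon .$$
Hence the total discounted renewal over all stages has finite mean.

In each completed stage, drift, noise, and renewal together raise some coordinate by at least $U$. On $\{\sup_n\tau_n<\infty\}$, their contributions per stage tend to zero, because the coefficients are bounded on the box. Therefore $\tau_n\to\infty$ almost surely. Letting $n\to\infty$ gives $I\ge W-2\varepsilon$. $\square$

## 4 Sufficiency of the Criterion

We show that the states at which the manager does not harvest are nearly self-supporting at large scales. Consider the points $x$ at which some $W(\cdot,\alpha)-\varphi$ has a local maximum, with $\varphi\in C^2$ and $\partial_j\varphi(x)>0$ for all $j$. Let $\mathcal N$ be the closure of the set of these points.

**Lemma 4.1.** *If $\mathcal N\subset[0,U]^d$, the model is $U$-confined.*

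*Proof.* Given $(x,\alpha)$, let $y^\varepsilon$ maximize
$$W(y,\alpha)-\varepsilon\sum_jy_j-\varepsilon^{-1}\sum_j\big((y_j-x_j)^+\big)^3$$
over $\mathbb R^d_+$. Then $y^\varepsilon\in\mathcal N$. Since $W$ is bounded, $y^\varepsilon\le x\wedge U+o(1)$ as $\varepsilon\to0$. Also $W(y^\varepsilon,\alpha)\ge W(x,\alpha)-o(1)$. By (3.3), $W(x\wedge U,\alpha)=W(x,\alpha)$. $\square$

The main estimate produces approximate witnesses. Its proof uses the doubling of variables of [3], with an additional variable for the fraction of species $i$ that is removed.

**Lemma 4.2.** *For each $\eta\in(0,1/2)$ there is $R_\eta$, depending only on $\eta$ and the data, with the following property. Suppose $z\in\mathcal N$, $R=|z|\ge R_\eta$, and $z_i\ge2\eta R$. Then there is $x\in\mathcal N$ with*
$$x\le z+\eta R\mathbf 1,\qquad x_i\ge z_i-\eta R,\qquad(Sx)_i\le\eta R.$$

*Proof.* Let $R\ge1$, write $T_s=T^i_s$, and set
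$$D=\{x\ge0:\ x\le z+\eta R\mathbf 1,\ x_i\ge z_i-\eta R\}.$$
On $D$ we have $|x|\le2R$ and $x_i\ge\eta R$. Suppose that $(Sx)_i>\eta R$ on $D\cap\mathcal N$. Below, $K'$ depends only on $\eta$ and the data, whereas terms $O(\varepsilon)$ may also depend on the model and on $z$.

*Step 1: a cutoff.* Choose a smooth nondecreasing $\chi$ that equals $0$ on $(-\infty,1/4]$ and $1$ on $[1/2,\infty)$. Put
$$\psi(x)=M\Big[\sum_j\chi\Big(\frac{x_j-z_j}{\eta R}\Big)+\chi\Big(\frac{z_i-x_i}{\eta R}\Big)\Big],\qquad\Theta(x,s)=\int_0^s\psi(T_ux)\,du.$$
Then
$$|\partial_j\Theta|\le K's/R,\qquad|\partial_j\partial_k\Theta|\le K's/R^2,\qquad x_i\partial_i\Theta=\psi(x)-\psi(T_sx). \tag{4.1}$$
For $j\ne i$ we have $\partial_j\Theta\ge0$, with equality when $x_j\le\eta R/4$.

By uniform continuity, we can choose $s_0\in(0,\eta/16]$, depending on the model, such that
$$h(x,\alpha,c)-h(T_sx,\alpha,c)\le s\big(x_i\partial_ih(x,\alpha,c)+1\big) \tag{4.2}$$
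for $x\in D$, $s\in[0,s_0]$, and all $\alpha,c$. On $D\times[0,s_0]\times\mathcal M$ define
$$G(x,s,\alpha)=W(x,\alpha)-W(T_sx,\alpha)-\Theta(x,s).$$

For $x$ near $z$ we have $\Theta=0$. If $G\le0$ everywhere, then $W$ would be independent of $x_i$ near $z$, contradicting $z\in\mathcal N$. Hence $\mu:=\max G>0$. On the boundary of $D$ relative to $\mathbb R_+^d$ we have $\Theta\ge Ms$, so $G\le0$ there by (3.4).

*Step 2: doubling.* For small $\varepsilon>0$, let $(x,y,s,\alpha)$ maximize
$$\Phi=W(x,\alpha)-(1-\varepsilon)\Big[W(y,\alpha)+\frac{\|T_sx-y\|^2}{2\varepsilon}\Big]-\frac\varepsilon2\,\kappa\cdot x-\Theta(x,s)$$
over $D\times\mathbb R^d_+\times[0,s_0]\times\mathcal M$. The vector $P=(T_sx-y)/\varepsilon$ is the gradient of a function touching $W(\cdot,\alpha)$ from below at $y$. Therefore (3.3) and (3.4) give
$$0\le P_j\le\kappa_j,\qquad y_jP_j\le M. \tag{4.3}$$
When $y_j=0$, the inequality $P_j\ge0$ follows directly from the definition of $P$.

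In particular, $T_sx-y=O(\varepsilon)$ and $\Phi=G(x,s,\alpha)+O(\varepsilon)$ at the maximum. Also $\max\Phi\ge\mu-O(\varepsilon)$. For small $\varepsilon$, it follows that $\Phi>0$ and $G\ge\mu/2$ there. Thus $x$ lies in the relative interior of $D$, and $s\ge\mu/(2M)$.

*Step 3: neither singular control is active at $x$.* The function touching $W(\cdot,\alpha)$ from above at $x$ has gradient
$$Q=\tfrac\varepsilon2\kappa+D_x\Theta+(1-\varepsilon)T_sP.$$
Consequently,
$$x_jQ_j=x_j\partial_j\Theta+y_jP_j+O(\varepsilon). \tag{4.4}$$

For $j\ne i$, clearly $Q_j>0$. Since $s>0$, maximality gives $\partial_s\Phi\ge0$, that is, $(1-\varepsilon)e^{-s}x_iP_i\ge\psi(T_sx)$. Together with (4.1), this yields $x_iQ_i\ge\frac\varepsilon2\kappa_ix_i>0$. Hence $x\in\mathcal N$, and so $(Sx)_i>\eta R$.

If $x_j\le\eta R/4$, then $j\neq i$ and $Q_j=\frac\varepsilon2\kappa_j+(1-\varepsilon)P_j<\kappa_j$. Otherwise (4.1), (4.3), and (4.4) give $Q_j\le K'/R+O(\varepsilon)$. For $R_\eta$ large and $\varepsilon$ small, we thus have $0<Q_j<\kappa_j$ for all $j$.

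*Step 4: comparison.* Fix $s$ and $\alpha$. We apply the theorem on sums [3, Theorem 3.2], which is valid on locally compact sets. It gives $(Q,N)$ in the closed superjet of $W(\cdot,\alpha)$ at $x$, and $(P,N')$ in the closed subjet at $y$, such that
$$\xi^\top(N-D_x^2\Theta)\xi-(1-\varepsilon)\zeta^\top N'\zeta\le\frac3\varepsilon\|T_s\xi-\zeta\|^2\quad\text{for all }\xi,\zeta. \tag{4.5}$$
By Lemma 3.2,
$$0\le\mathcal G(x,\alpha,Q,N)-(1-\varepsilon)\,\mathcal G(y,\alpha,P,N').$$
Use in both terms a control $c$ that is maximizing in the first. We estimate the contributions separately, suppressing $\alpha$ and $c$.

- The switching terms are nonpositive, because $\alpha$ maximizes $\Phi$. The discount terms are nonpositive, because $\Phi>0$.
- In (4.5), take $\xi_j=x_j\sigma_{jl}$ and $\zeta_j=y_j\sigma_{jl}$, and sum over $l$. Since $T_s\xi-\zeta=O(\varepsilon)$, the diffusion terms are at most $K's+O(\varepsilon)$.
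- By (4.4), the drift terms equal
$$\sum_jf_j(x)\,x_j\partial_j\Theta+\sum_jy_jP_j\big(f_j(x)-f_j(T_sx)\big)+O(\varepsilon).$$
For $j\ne i$, we have $f_j\le K'R$ and $0\le x_j\partial_j\Theta\le K's$. Also $|f_i|\le K'R+m_i$. By (A) and (4.3), the second sum is at most $K'Rs$. The drift terms are therefore at most $K's(R+m_i(x))+O(\varepsilon)$.
- By (4.2) and (3.2), the terms containing $h$ are at most
$$s\big(-2\eta^2R^2-q_i\eta R\,m_i(x)+K'R\big)+O(\varepsilon).$$

Adding these bounds gives
$$0\le s\big(-2\eta^2R^2+K'R+(K'-q_i\eta R)\,m_i(x)\big)+O(\varepsilon).$$
For $R\ge R_\eta$, with $R_\eta$ large, the coefficient of $s$ is at most $-1$. Since $s\ge\mu/(2M)$, letting $\varepsilon\to0$ gives a contradiction. $\square$

**Theorem 4.3.** *If $S$ is confining, there is $U$, depending only on the data, such that every model satisfying (A) is $U$-confined. In particular, $V=V^{2U}$.*

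*Proof.* Let $\mathcal N^*$ be the union of the sets $\mathcal N$ over all models. By Lemma 4.1 and Theorem 3.3, it suffices to show that $\mathcal N^*$ is bounded.

Suppose it is not. Let $F$ be the set of all limits of sequences $t_nz^n$ with $t_n\downarrow0$ and $z^n\in\mathcal N^*$. This set is closed and contains a nonzero point.

Take $x=\lim t_nz^n\in F$ with $x_i>0$, and let $0<\eta<x_i/(2|x|)$. Lemma 4.2 applies to $z^n$ for large $n$. Multiply the resulting points by $t_n$ and pass to a convergent subsequence. We obtain $y^\eta\in F$ with
$$y^\eta\le x+\eta|x|\mathbf 1,\qquad y_i^\eta\ge x_i-\eta|x|,\qquad(Sy^\eta)_i\le\eta|x|.$$
Any limit point as $\eta\to0$ is a witness for $(x,i)$. Thus $F$ is self-supporting, a contradiction. $\square$

**Remark 4.4.** For one fixed model, it is enough that (A) hold in each regime with its own matrix $A(\alpha)$, and that every $S(\alpha)$ be confining. To see this, define $\mathcal N$ separately for each $\alpha$, and keep $\alpha$ fixed in Lemma 4.2. By (3.4), the switching terms are then at most $|\Gamma_{\alpha\alpha}|Ms+O(\varepsilon)$. The rest of the argument is unchanged, but $U$ may now depend on $\Gamma$.

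We next verify the criterion in the main special cases. The elimination step is the familiar one used in testing copositivity.

**Theorem 4.5.** *A strictly copositive symmetric matrix $S$ is confining in each of the following cases.*

*(a) $d\le3$.*

*(b) The graph with an edge between $i\ne j$ whenever $S_{ij}\ne0$ has no cycle.*

*(c) The off-diagonal entries are all nonnegative or all nonpositive.*

*Proof.* The case $d=1$ is immediate, and we proceed by induction. In each case, some row $k$ has off-diagonal entries that are all nonnegative or all nonpositive. For $d=3$, this holds because two of $S_{12},S_{13},S_{23}$ have the same weak sign, and any two share an index. In (b), take a leaf or an isolated vertex.

Let $F$ be self-supporting. For a vector $x$, let $x'$ denote $x$ with its $k$th coordinate deleted.

Suppose first that the entries are nonnegative. Then $y_k>0$ implies $(Sy)_k>0$, so $x_k=0$ on $F$. Hence $F'=\{x':x\in F\}$ is self-supporting for the principal submatrix $S'$, which is strictly copositive.

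Suppose instead that the entries are nonpositive. Then $(Sx)_k\le0$ on $F$. This is clear when $x_k=0$, and otherwise $(Sx)_k\le(Sy)_k\le0$ for a witness $y$. Put $S'_{ij}=S_{ij}-S_{ik}S_{kj}/S_{kk}$ for $i,j\ne k$. For $x\in F$,
$$(S'x')_i=(Sx)_i-S_{ik}(Sx)_k/S_{kk}\le(Sx)_i,$$
so $F'$ is self-supporting for $S'$. Moreover, $S'$ is strictly copositive. Indeed, for $v'\ge0$, the choice $v_k=-\sum_{j\ne k}S_{kj}v_j/S_{kk}\ge0$ gives $v'^\top S'v'=v^\top Sv$.

In both cases, $S'$ inherits hypothesis (a), (b), or (c). By induction, $x'=0$ on $F$. Since $S_{kk}>0$, (2.3) then forces $x=0$. $\square$

## 5 Necessity of the Criterion

We now construct environments in which large stocks must be kept. Fix any constant noise vectors $\sigma_i$ with $\|\sigma_i\|\le K$. In this section there is no regular control, and $p=0$.

A *family* is a sequence of models with the same regimes and coefficients, in which only the generator depends on $n$. Write $W_n$ for the corresponding functions, and $\overline W_n(\alpha)=\sup_xW_n(x,\alpha)$. We say that regime $\alpha$ has *target* $y\ge0$ if there are positive numbers $c_n\to\infty$ such that
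$$c_n\big(\overline W_n(\alpha)-W_n(x,\alpha)\big)\to\begin{cases}0&\text{if }x_j>y_j\text{ for all }j,\\ \infty&\text{if }x_j<y_j\text{ for some }j.\end{cases} \tag{5.1}$$
If $|y|>U$, then $W_n(y+\mathbf 1,\alpha)>W_n((y+\mathbf 1)\wedge U,\alpha)$ for large $n$. These models are therefore not $U$-confined.

As a starting point, fix $\varepsilon_0>0$. Take an absorbing regime of type (2.2) with all $\rho_i=\delta-\varepsilon_0$, and call it the *base regime*. There $W=0$, so its target is $0$. The next lemma creates new targets from old ones.

**Lemma 5.1.** *Suppose regimes $\beta_1,\dots,\beta_m$ of a family have targets with join $y$, and let $c_n^1,\dots,c_n^m$ be their sequences in (5.1). Add a regime $\alpha$ satisfying (A), which jumps to $\beta_k$ at rate $c^k_n$ and is not entered from the old regimes. If $H=h(\cdot,\alpha)$ has a unique maximizer $y^*$ on $\{x\ge y\}$, then $\alpha$ has target $y^*$. The old targets are unchanged.*

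*Proof.* The values in the old regimes do not change. Set
$$\gamma_n=\delta+\sum_kc_n^k,\qquad L_n=\sum_kc_n^k\big(\overline W_n(\beta_k)-W_n(\cdot,\beta_k)\big),\qquad H^*=H(y^*).$$
The function $L_n$ is nonincreasing, and $0\le L_n\le2M\gamma_n$. Let $T$ be an independent exponential time with rate $\gamma_n$. By (3.6) with $\tau=\infty$,
$$G_n(x):=\gamma_nW_n(x,\alpha)-\sum_kc^k_n\overline W_n(\beta_k)=\sup\mathbb E\big[(H-L_n)(X(T))-\gamma_n\,\kappa\cdot Z(T)\big]. \tag{5.2}$$

By monotonicity, $L_n\to\infty$ locally uniformly outside $\{x\ge y\}$. Also $H\to-\infty$ at infinity. Hence, for every closed $B\subset\mathbb R^d_+$,
$$\limsup_n\sup_B(H-L_n)\le\sup_{B\cap\{x\ge y\}}H, \tag{5.3}$$
where $\sup\emptyset=-\infty$. In particular, $\limsup_n\sup G_n\le H^*$.

Suppose $x_j>y_j^*$ for all $j$, and let $\varepsilon>0$. Choose a small closed cube lying strictly above $y^*$, with center below $x$, on which $H\ge H^*-\varepsilon$. On this cube, $L_n\to0$ uniformly. Harvest to the center, wait, and harvest everything on leaving the cube.

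The fourth-moment Burkholder inequality bounds the probability of leaving by time $t$ by a constant times $t^2$. The probability of leaving by time $T$ is therefore $O(\gamma_n^{-2})$, and this event contributes $O(\gamma_n^{-1})$ to (5.2). Thus $\liminf_n G_n(x)\ge H^*-\varepsilon$. We conclude that $G_n(x)\to H^*$ and $\sup G_n\to H^*$.

Now suppose $x_j<y_j^*$ for some $j$. Choose $\varepsilon>0$ such that $B=\{\xi\ge0:\xi\le x+\varepsilon\mathbf 1\}$ does not contain $y^*$. By (5.3) and uniqueness of the maximizer, there is $a\in(0,1)$ with $H-L_n\le H^*-a$ on $B$ for large $n$.

Any strategy earning at least $H^*-1$ in (5.2) has $\mathbb E\,\kappa\cdot Z(T)=O(\gamma_n^{-1})$. The coefficients are bounded on $B$, and harvesting cannot cause an exit from $B$. Uniformly over these strategies, the probability of leaving $B$ by time $T$ is thus $O(\gamma_n^{-1/2})$. Hence $\limsup_n G_n(x)\le H^*-a$.

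We have shown that
$$\gamma_n\big(\overline W_n(\alpha)-W_n(x,\alpha)\big)=\sup G_n-G_n(x)$$
tends to zero in the first case of (5.1), and has a positive lower limit in the second. Multiply it by a sequence tending to infinity so slowly that convergence to zero persists at each point $y^*+\mathbf 1/k$, $k\ge1$. By monotonicity, (5.1) follows. $\square$

Call a point *attainable* if it is a target in a family of models (2.2) built from base regimes by Lemma 5.1. Finitely many such families can be combined by taking the disjoint union of their regimes.

In (2.2), the running reward is $H(x)=\ell\cdot x-x^\top Sx$, where $\ell_i=q_i(\rho_i-\delta)$. Every $\ell$ with coordinates at most $\bar\ell:=(K-\delta)\min_iq_i$ is allowed.

**Lemma 5.2.** *Let $y$ be a join of attainable points, and let $x=y+te_i$ with $t\ge0$. If $t=0$ or $2(Sx)_i\le\bar\ell$, then $x$ is attainable. One new regime suffices, and it satisfies $|\ell|\le K'|x|$, where $K'$ depends only on $S$.*

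*Proof.* Take
$$\ell_i=\min\{\bar\ell,\,2(Sx)_i\},\qquad\ell_j=\min\{\bar\ell,\,2(Sx)_j-2t|S_{ij}|\}\quad(j\ne i).$$
Let $v\ne0$ satisfy $x+v\ge y$. Then $v_i\ge-t$ and $v_j\ge0$ for $j\ne i$, and
$$H(x+v)-H(x)=(\ell-2Sx)\cdot v-v^\top Sv. \tag{5.4}$$
If $v_i\ge0$, this is negative by strict copositivity. If $v_i<0$, then $t>0$ and $\ell_i=2(Sx)_i$. The linear terms then absorb the cross terms $-2v_iS_{ij}v_j$. By copositivity, (5.4) is at most $-S_{ii}v_i^2<0$. Thus Lemma 5.1 applies with $y^*=x$. $\square$

We can now prove the main result.

**Theorem 5.3.** *Let $S$ be strictly copositive and $K>\delta$. Fix any constant noise vectors with $\|\sigma_i\|\le K$. The following statements are equivalent.*

*(a) $S$ is confining.*

*(b) There is $U$ such that every finite-regime model satisfying (A) is $U$-confined.*

*(c) There is $U$ such that every finite-regime Lotka–Volterra model (2.2) with the given noise is $U$-confined.*

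*Proof.* Theorem 4.3 shows that (a) implies (b), and (b) clearly implies (c).

Suppose (a) fails, and take a self-supporting set $F$ with a nonzero point. We may enlarge $F$ to contain all nonnegative multiples of its points. Since $F$ is then unbounded, it suffices to show that all its points are attainable.

Put $a=\bar\ell/(2\max_iS_{ii})$. We use induction over $R=0,a,2a,\dots$. The origin is attainable. Suppose all points of $F$ with norm at most $R$ are attainable. Let $x\in F$ with $R<|x|\le R+a$, and set $\theta=R/|x|$.

For each $i$ with $x_i>0$, choose a witness $y^i$. The point $\theta y^i\in F$ has norm at most $R$, so it is attainable. Define
$$x^i=\theta y^i+(1-\theta)x_ie_i. \tag{5.5}$$
Since $(Sy^i)_i\le0$ and $(1-\theta)x_i\le a$, we have $2(Sx^i)_i\le2S_{ii}a\le\bar\ell$. By Lemma 5.2, $x^i$ is attainable.

Finally, $x^i\le x$, with equality in the $i$th coordinate. Thus $x$ is the join of the points $x^i$, and it is attainable by Lemma 5.2 with $t=0$. $\square$

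The failure can also be realized in a single environment.

**Theorem 5.4.** *Suppose $S$ is strictly copositive but not confining. Then there is a model (2.2), with the given noise and an irreducible recurrent chain on countably many regimes, that is not $U$-confined for any $U$.*

*Proof.* For each integer $k\ge1$, take a model constructed above that is not $k$-confined. Form their disjoint union, and merge all base regimes into one regime $0$. Let $0$ jump to every other regime at a positive rate, with total rate at most $\varepsilon_0\min_i(q_i/\kappa_i)$.

The chain returns to $0$ after finitely many jumps. It is therefore nonexplosive, irreducible, and recurrent. Lemma 3.1, (3.5), and (3.6) remain valid, since they do not use finiteness of $\mathcal M$.

By (3.3), the function
$$h_0(x)=-\varepsilon_0\,q\cdot x-x^\top Sx+\sum_{\beta\ne0}\Gamma_{0\beta}W(x,\beta)$$
is maximal at $x=0$. Hence harvesting everything is optimal in (3.6), and $W(\cdot,0)$ is constant. Apply (3.5) at the hitting time of regime $0$. It shows that each $W(\cdot,\alpha)$ differs from its value in the original finite model by a constant. Thus $k$-confinement fails for every $k$. $\square$

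## 6 Examples

**Example 6.1 (confined ecosystems).** Theorems 4.3 and 4.5 cover competitive Lotka–Volterra systems with $a_{ii}>0$, for all prices. They also cover food chains and cooperative systems whenever $S$ is strictly copositive.

For a food web with saturating responses, take
$$f_j=\rho_j(\alpha)-a_jx_j+\sum_k\frac{b_{jk}x_k}{D_j(x)}-\sum_k\frac{\tilde b_{kj}x_k}{D_k(x)},\qquad D_k(x)=1+\sum_l\theta_{kl}x_l.$$
Assume that $a_j>0$, that $b,\tilde b,\theta$ have nonnegative entries, and that $\theta_{jk}>0$ whenever $b_{jk}>0$.

The first sum is bounded, and its derivative $x_i\partial_i$ is bounded above. Also
$$x_i\partial_i(-x_k/D_k)\le\frac{\theta_{ki}x_ix_k}{D_k^2}\le\frac{K'|x|}{1+x_i}.$$
Thus, with $p=0$ and $K$ large, (A) holds for $A=\operatorname{diag}(a_j)$. The matrix $S$ is diagonal and hence confining. This holds for any number of species and any prices.

**Example 6.2 (four species).** Let
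$$u=(4,-1,-1,-1)^\top,\qquad v=(1,9,-4,-4)^\top,\qquad S=I+5uu^\top+75vv^\top.$$
This matrix is positive definite, and it arises from $a_{ij}=S_{ij}/q_i$. Consider
$$g=(4,1,2,2),\qquad g'=(2,2,4,1),\qquad g''=(2,2,1,4).$$
We have $u\cdot g=11$, $v\cdot g=-3$, $u\cdot g'=u\cdot g''=1$, and $v\cdot g'=v\cdot g''=0$. Therefore
$$(Sg)_1=-1,\qquad Sg'=(22,-3,-1,-4),\qquad Sg''=(22,-3,-4,-1).$$
The three rays through these points form a self-supporting set, with the following witnesses.

| Point | $i=1$ | $i=2$ | $i=3$ | $i=4$ |
|---|---|---|---|---|
| $g$ | $g$ | $g'/2$ | $g'/2$ | $g''/2$ |
| $g'$ | $g/2$ | $g'$ | $g'$ | $g'$ |
| $g''$ | $g/2$ | $g''$ | $g''$ | $g''$ |

So $S$ is not confining, and Theorems 5.3 and 5.4 apply. All inequalities involving $S$ are strict, so the same holds for every nearby symmetric matrix.

Here catastrophes are unnecessary if self-limitation may vary with the regime, as in the logistic model of [12]. In the first induction step of Theorem 5.3, $\ell$ is bounded. In later steps, $\theta\ge1/2$ in (5.5), so each new target $x$ satisfies $\min_jx_j\ge|x|/8$.

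In these later regimes, whenever $\ell_j<0$, replace $\ell_j$ by $0$ and increase $q_ja_{jj}$ by $|\ell_j|/(2x_j)$. This increase is uniformly bounded by Lemma 5.2. The change preserves the gradient of $H$ at $x$ and can only decrease (5.4), so Lemma 5.1 gives the same target. Hence no common box exists even for four-species systems with uniformly bounded coefficients.

**Example 6.3 (five species and small fluctuations).** The pattern of two species against three was suggested by the classical fact that the graph $K_{2,3}$ is not of negative type [4]. Define $S$ by
$$x^\top Sx=(x_1+x_2-x_3-x_4-x_5)^2+\tfrac1{35}(x_3+x_4+x_5)^2.$$
It is positive semidefinite and strictly copositive. We prove the following statement.

*For every $\varepsilon_0\in(0,K-\delta)$ there is $a>0$ with this property. For each $k\ge1$, some model (2.2) with $5k+6$ regimes and $|\rho_i(\alpha)-\delta|\le\varepsilon_0$ is not $a(3/2)^k$-confined.*

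Let $\bar y=(6,6,5,5,5)$. For small $a$, Lemma 5.2 adds five regimes to the base regime, with targets $a\bar y_ie_i$ and growth rates within $\varepsilon_0$ of $\delta$. These targets have join $a\bar y$.

Say that a regime has type $i$ if $\rho_i=\delta$ and $\rho_j=\delta-\varepsilon_0$ for $j\ne i$. Suppose $x=y+te_i$ with $t\ge0$, $Sx\ge0$, and $(Sx)_i=0$. In a regime of type $i$, expression (5.4) equals
$$-\sum_{j\ne i}\big(\varepsilon_0q_j+2(Sx)_j\big)v_j-v^\top Sv.$$
This is negative for every $v\ne0$ with $x+v\ge y$. So $x$ is the unique maximizer required by Lemma 5.1.

Direct computation gives
$$S(9,6,5,5,5)^\top=\big(0,0,\tfrac37,\tfrac37,\tfrac37\big)^\top,\qquad S\big(9,9,\tfrac{15}2,5,5\big)^\top=\big(\tfrac12,\tfrac12,0,0,0\big)^\top.$$
Start from targets with join $\lambda\bar y$. Regimes of types $1$ and $2$ produce the targets $\lambda(9,6,5,5,5)$ and $\lambda(6,9,5,5,5)$, whose join is $\lambda(9,9,5,5,5)$. From these two, regimes of types $3,4,5$ produce $\lambda(9,9,\frac{15}2,5,5)$ and its permutations in the last three coordinates. Their join is $\frac32\lambda\bar y$.

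Thus every five new regimes multiply the join by $3/2$. After $k$ rounds there is a target of norm $6a(3/2)^k$, which proves the statement. The proof of Theorem 5.4 then gives one countable environment, with the same bounds on the growth rates, that admits no box.

## 7 Further Remarks

Under (A), Theorem 5.3 decides from the matrix $S$ alone whether one box serves all switching environments. Strict copositivity is enough for up to three species, while even positive definiteness is insufficient for four. For confining $S$, truncation to a sufficiently large box causes no error, whatever the switching mechanism.

The negative results concern a box common to all finite environments, or a single countable environment, and they use arbitrarily fast switching. We do not know whether every fixed finite-regime model with a strictly copositive, non-confining $S$ has a box of its own. We also do not know whether a common box can fail to exist for four species when $A$ is constant and the growth rates are bounded on both sides. Finally, Lemma 3.1 uses renewing at a finite price and the absence of a positive floor. Models without renewing, and models with the positive floor of [12], are not covered.
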